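# Complexity of Generalized Pattern Searches on Fixed and Random Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract:** A generalized pattern search (GPS) accepts any decrease, evaluates the objective only on a mesh, and refines the mesh only after an unsuccessful poll. We determine what these rules cost when the search step is chosen as well as possible. The objective has a Lipschitz gradient and a bounded level set, and the goal is an iterate with gradient norm at most $\epsilon$. Suppose the mesh basis is fixed in advance and the refinement ratio is an integer. Then the best worst-case number of evaluations in fixed dimension $n$ is $\Theta(\epsilon^{-(n-1)})$ for deterministic methods ($n\ge2$) and $\Theta(\epsilon^{-n/2})$ for randomized ones ($n\ge4$). The lower bounds persist with a surrogate of any prescribed positive accuracy. With halved exponents, they hold for mesh adaptive direct searches with the usual square-root frame size and uniformly positive spanning polls. In contrast, suppose the mesh basis is perturbed once at random and each poll set is drawn from $n$ suitable positive bases. Then GPS without search or coarsening needs only $O(n^{11/2}\epsilon^{-3})$ evaluations in expectation. This follows from a finite-time version of the refining subsequence analysis, valid for lower semicontinuous extended valued objectives with a bounded level set.

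**Key words:** Pattern search algorithm, mesh adaptive direct search, simple decrease, surrogate-based optimization, worst-case complexity, local search.

## 1 Introduction

Torczon [18] proved that pattern searches converge without a sufficient decrease test, because their iterates lie on a mesh. Booker et al. [8] and Audet and Dennis [4] divided each iteration into a free SEARCH step, often guided by a surrogate, and a rigid POLL step. The analysis in [4] rests on refining subsequences, which consist of unsuccessful polls on finer and finer meshes. Mesh adaptive direct search (MADS) [5], [1] is built on the same plan. These theories say that unsuccessful polls must come. Our purpose is to find out how long one must wait for them, and whether a good SEARCH step can shorten the wait.

The problem considered is

$$\min_{x\in\mathbb R^n} f(x),\qquad f:\mathbb R^n\to\mathbb R\cup\{\infty\},\quad n\ge2 .$$

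When $f$ has a Lipschitz gradient, direct searches with sufficient decrease reach $\|\nabla f\|\le\epsilon$ in $O(n^2\epsilon^{-2})$ evaluations [20], or $O(n\epsilon^{-2})$ with random directions [14]. The latter order is also known for simple decrease when the step lengths are prescribed and there is no mesh [7]. See [11] for a survey. The recent method of [6] removes the mesh from the simple decrease framework, but claims no complexity bound. We know of no published polynomial bound for mesh-based methods on this class of functions, and of no lower bound that covers arbitrary SEARCH steps.

We prove two results. The first is that on a fixed mesh, no SEARCH step gives an exponent independent of the dimension. For GPS with an integer refinement ratio, the optimal exponent of $1/\epsilon$ is $n-1$ for deterministic methods, and $n/2$ for randomized methods when $n\ge4$. Half these exponents are lower bounds for the standard MADS instances, with any SEARCH step. The reason is that permission to refine the mesh is as hard to obtain as a local minimizer of an arbitrary function on a grid.

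The second result is that the obstruction can be removed without changing any rule of GPS. We perturb the mesh basis once, choose each poll set at random from a list of $n$, and never coarsen. The expected number of polls is then polynomial in both $n$ and $1/\epsilon$. As in [4], we first prove a statement that needs no continuity, and then read off its consequences for Lipschitz and smooth functions.

We borrow several ideas. The complexity of discrete local search is due to Aldous [2], Llewellyn, Tovey and Trick [16], Althöfer and Koschnick [3] and Zhang [21]. Discrete search problems were embedded in smooth functions by Vavasis [19] and by Hollender and Zampetakis [15]. Their embeddings hide small gradients, whereas ours hides unsuccessful polls. The second result is in the spirit of smoothed analysis [17], and its union bound over linearly independent small improvements resembles the one in [12]. Here, however, the algorithm is perturbed and the objective is arbitrary.

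The next section describes the algorithms and the measure of cost. Section 3 treats fixed meshes and then random ones. We close with some remarks on what is left open.

## 2 Pattern Search Algorithms and Their Cost

Norms are Euclidean, and the starting point is $x_0=0$. A finite set $P$ of nonzero vectors is called *$\kappa$-spanning* if for every unit vector $u$ some $s\in P$ satisfies $u^Ts\ge\kappa\|s\|$.

We describe GPS and MADS together. The parameters are a nonsingular mesh basis $G\in\mathbb R^{n\times n}$, integers $a\ge2$ and $m\ge1$, and reals $\beta,\kappa\in(0,1]$ and $C\ge1$. Iteration $k$ has an integer level $\ell_k$, and its mesh is

$$M_k=a^{-L_k}G\mathbb Z^n,\qquad L_k=\max_{i\le k}\ell_i .$$

Thus we allow the finest mesh reached so far. This is more generous than the usual rule, and only strengthens the lower bounds.

**A Basic Mesh Method**

- INITIALIZATION: Evaluate $f$ at $x_0=0$ and set $\ell_0=0$.
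- SEARCH AND POLL STEPS: Carry out the following, with the option of stopping once a point better than $x_k$ is found.
  - SEARCH STEP: Evaluate $f$ at finitely many points of $M_k$, chosen adaptively by any strategy.
  - POLL STEP: Choose a $\kappa$-spanning set $P_k\subset M_k$ of steps of length at most $Ca^{-\beta\ell_k}$, and evaluate $f$ on $x_k+P_k$.
- PARAMETER UPDATE: If a better point was found, let $x_{k+1}$ be such a point and choose $\ell_{k+1}\le\ell_k$. Otherwise the iteration is *unsuccessful*: set $x_{k+1}=x_k$ and choose $\ell_k<\ell_{k+1}\le\ell_k+m$. ∎

The method is *randomized* if its choices may depend on random numbers. The parameters, including $G$, are not random until Section 3.1.

Let $\mathcal F$ be the set of differentiable functions whose gradient is 1-Lipschitz and whose level set $\{x:f(x)\le f(0)\}$ lies in the closed unit ball. Other constants reduce to these by scaling. Each $f\in\mathcal F$ has a minimizer in that ball, so $f(0)-\min f\le1/2$.

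The *cost* of a run is the number of evaluations made until it produces an iterate with $\|\nabla f(x_k)\|\le\epsilon$. For given parameters, $\mathrm{Det}(\epsilon)$ is the least worst-case cost on $\mathcal F$ of a deterministic method. Likewise, $\mathrm{Ran}(\epsilon)$ is the infimum of the worst-case expected costs of randomized methods. The method may depend on $\epsilon$.

Every unconstrained GPS method of [4] with an integer ratio $\tau$ is of this form, with $a=\tau$ and $\beta=1$. Suitable $C$ and $\kappa$ exist because there are only finitely many poll sets. A rational ratio $\tau=a/b$ is covered too. On $\mathcal F$ a successful step has length at most 2, so the mesh size never exceeds $\tau^u$ times its initial value, for some fixed integer $u\ge0$. One then divides $G$ by $b^u$ and takes $\beta=\log\tau/\log a$. The MADS instances LTMADS [5] and OrthoMADS [1] have $a=4$ and $\beta=1/2$, with $C$ and $\kappa$ depending only on $n$.

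## 3 Key Complexity Results

We begin with a discrete problem. Let $\Gamma=\{0,\dots,N-1\}^n$ with $N\ge2$, and call two points of $\Gamma$ neighbors if they are at distance 1. The *local search problem* is to find, by querying the values of an unknown $v:\Gamma\to\{0,1,2,\dots\}$, a point with no neighbor of smaller value. Let $Q_d(N,n)$ be the worst-case number of queries needed by a deterministic algorithm. Let $Q_r(N,n)$ be the number needed by a randomized algorithm that succeeds with probability at least $2/3$.

**Lemma 3.1** *We have $Q_d(N,n)\ge N^{n-1}/(2n)$. Moreover, $Q_r(N,n)=\Omega(N^{n/2})$ for each fixed $n\ge4$, and $Q_r(2,n)=\Omega(2^{n/2})$.*

**Proof.** The randomized bounds are proved in [21]. For the first bound we recall the adversary argument of [16], [3].

The adversary keeps a connected set $U$, initially $\Gamma$. Values outside $U$ are fixed, and values inside $U$ will be smaller than all of them. When $u\in U$ is queried, let $U'$ be a largest component of $U\setminus\{u\}$. The set $U\setminus U'$ is connected. Its points receive values below all earlier ones and strictly increasing with the graph distance to $u$ within that set. Then $U'$ replaces $U$. Starting from large enough values keeps them all nonnegative. As long as $U$ is nonempty, no point outside it is a local minimizer.

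Let $S$ be the set of queries that fell in the current $U$ when they were made. Then $U$ is a component of $\Gamma\setminus S$. Join each ordered pair of points of $\Gamma$ by the path that corrects the coordinates in order. A given point lies on at most $nN^{n+1}$ of these $N^{2n}$ paths. Hence, while $|S|<N^{n-1}/(2n)$, more than half of the pairs are connected in $\Gamma\setminus S$, and some component has more than $N^n/2$ points. By induction this component is $U$.

If the algorithm stops at such a time, the adversary picks a point of $U$ other than the output. It completes $v$ by the distance within $U$ to that point, and the output is wrong. ∎

Next we turn $v$ into a smooth function on which a short poll can fail only near a solution. For $z\in\Gamma$, let $z^+$ be the first neighbor of smaller value, in some fixed order, and let $z^+=z$ if there is none. Define

$$H_v(x)=-\max_{z\in\Gamma}\;4^{-v(z)}\max\{0,\;3-\|x-z^+\|\}.$$

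This function is continuous, takes values in $[-3,0]$, and is negative when $\|x\|<2$. Given $0<\mu\le\kappa/2$, put $\varrho=\kappa\mu/8$. Let $\tilde H_v$ be the convolution of $H_v$ with a fixed $C^\infty$ probability density supported in the ball of radius $\varrho$. Then $\tilde H_v(0)<0$, and each derivative of $\tilde H_v$ is bounded independently of $v$.

**Lemma 3.2** *(i) Near any point $x$, the function $\tilde H_v$ is determined by the values of $v$ within distance 6 of $x$. There are at most $K=(2n+1)^{144}$ such values.*

*(ii) Suppose that $\tilde H_v(x)<0$ and that $v$ has no local minimizer within distance 4 of $x$. Then every $\kappa$-spanning set of steps with lengths in $[\mu,\kappa/2]$ contains a step $s$ with $\tilde H_v(x+s)<\tilde H_v(x)$.*

**Proof.** (i) A term of $H_v$ that is nonzero somewhere within distance 1 of $x$ has $\|z-x\|\le5$. It is determined by the values of $v$ at $z$ and its neighbors. Two integer points of a ball of radius 6 differ by an integer vector of $\ell_1$-norm at most 144, which gives the count.

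(ii) Let $x^*$ minimize $H_v$ on the closed ball of radius $\varrho$ about $x$. Then $H_v(x^*)\le\tilde H_v(x)<0$. Let $z$ attain the maximum that defines $H_v(x^*)$, so that $\|x^*-z^+\|<3$. If $z^+=z$, then $z$ is a local minimizer within distance 4 of $x$, which is excluded. Hence $v(z^+)\le v(z)-1$.

We claim that $\|x^*-z^+\|>1$. Otherwise $\|x^*-(z^+)^+\|\le2$, and the term indexed by $z^+$ is at least $4\cdot4^{-v(z)}$. The term indexed by $z$ is at most $3\cdot4^{-v(z)}$, so this contradicts the choice of $z$.

Thus $t=\|x-z^+\|\ge1/2$. Choose a step $s$ with $s^T(z^+-x)\ge\kappa t\|s\|$. Since $\|s\|\le\kappa t$,

$$\|x+s-z^+\|^2\le t^2-2\kappa t\|s\|+\|s\|^2\le t^2-\kappa t\|s\| .$$

It follows that $\|x+s-z^+\|\le t-\kappa\|s\|/2\le t-4\varrho$. Every $y$ within distance $\varrho$ of $x+s$ is therefore strictly closer to $z^+$ than $x^*$ is. The term indexed by $z$ then gives $H_v(y)<H_v(x^*)$. Averaging over $y$ yields $\tilde H_v(x+s)<H_v(x^*)\le\tilde H_v(x)$. ∎

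This lemma is the key to the lower bound. A simple decrease test cannot tell $\tilde H_v$ from a tiny positive multiple of it. To such a multiple we add a known function that vanishes on the mesh but has a nonzero gradient there.

**Theorem 3.3** *There is a constant $c>0$, depending only on $a,\beta,m$ and $\|G^{-1}\|$, with the following property. Let $0<\epsilon\le c$, and let $N$ be an integer with*

$$2\le N\le\frac{c\,\kappa}{C\sqrt n\,\epsilon^{\beta}} .$$

*Then $\mathrm{Det}(\epsilon)\ge Q_d(N,n)/K$ and $\mathrm{Ran}(\epsilon)\ge Q_r(N,n)/(3K)$.*

*For any $\eta>0$ and any integer $q$, these bounds already hold on $C^\infty$ members of $\mathcal F$ whose values and derivatives up to order $q$ are uniformly within $\eta$ of those of one known surrogate $\varphi$. They remain true if each evaluation also returns all the derivatives of $f$.*

**Proof.** Fix a smooth radial function $\chi$, with a profile independent of $n$, that equals 1 for $\|x\|\le1/2$ and 0 for $\|x\|\ge1$. There is an absolute constant $c_0>0$ such that, for every $\omega\ge1$ and every unit vector $u$, the Hessian of

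$$\varphi(x)=c_0\,\omega^{-2}\chi(x)\sin(\omega\,u^Tx)$$

has norm at most $1/2$. Put $\gamma=\|G^{-T}e_1\|\le\|G^{-1}\|$ and $u=G^{-T}e_1/\gamma$. Let $L$ be the largest integer with $4\pi\gamma a^L\epsilon\le c_0$, and put $\omega=2\pi\gamma a^L$. Then $\omega>c_0/(2a\epsilon)$. For $c$ small enough we therefore have $L\ge0$ and $\omega\ge1$.

On the mesh $M=a^{-L}G\mathbb Z^n$, the number $\omega u^Tx$ is a multiple of $2\pi$. So $\varphi$ vanishes on $M$, and

$$\|\nabla\varphi(x)\|=c_0/\omega\ge2\epsilon\qquad\text{for }x\in M,\ \|x\|\le1/2. \tag{1}$$

Let $h=1/(8\sqrt nN)$. Choose $\mu\in(0,\kappa/2]$ so that all nonzero vectors of $M$ have length at least $h\mu$. Set

$$f_v(x)=\varphi(x)+\lambda\tilde H_v(x/h).$$

Here $\lambda>0$ is independent of $v$. It is so small that the second term and its derivatives up to order $q$ are at most $\eta$, its gradient has norm less than $\epsilon$, and its Hessian has norm at most $1/2$. That term is supported in the ball of radius $h(\sqrt n(N-1)+4)\le1/2$. Since $f_v(0)<0$ and $f_v=0$ outside the unit ball, $f_v$ belongs to $\mathcal F$.

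Run a mesh method on $f_v$. Until the level first exceeds $L$, all trial points lie in $M$. During this time the iterates satisfy $\lambda\tilde H_v(x_k/h)=f_v(x_k)<0$, and hence $\|x_k\|\le1/2$. By (1), they all have $\|\nabla f_v(x_k)\|>\epsilon$.

To reach its goal, the method must therefore perform a first iteration $k$ with $\ell_{k+1}>L$. This iteration is unsuccessful, and $\ell_k\ge L+1-m$. Its poll steps lie in $M$, and their lengths are at most

$$Ca^{-\beta(L+1-m)}\le Ca^{\beta m}(4\pi\gamma\epsilon/c_0)^\beta\le\frac{\kappa}{16\sqrt nN}=\frac{h\kappa}2,$$

provided $c$ is small enough. Since $\varphi$ vanishes at $x_k$ and at the poll points, Lemma 3.2(ii) shows that $v$ has a local minimizer within distance 4 of $x_k/h$.

By Lemma 3.2(i), each evaluation of $f_v$ and its derivatives can be simulated with at most $K$ queries to $v$. The queries made for $x_k$ include that local minimizer and all its neighbors. So the simulation solves the local search problem, which proves the deterministic bound. If a randomized method has expected cost at most $T$ on every $f_v$, stop the simulation after $3T$ evaluations. By Markov's inequality it succeeds with probability at least $2/3$. ∎

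The best local search algorithms can themselves serve as SEARCH steps, and so the exponents that result are exact.

**Theorem 3.4** *Fix $n$ and the parameters. As $\epsilon\to0$,*

$$\mathrm{Det}(\epsilon)=\Omega(\epsilon^{-\beta(n-1)}),\qquad\text{and, if }n\ge4,\qquad\mathrm{Ran}(\epsilon)=\Omega(\epsilon^{-\beta n/2}).$$

*Suppose that $G=I$ and $\kappa\le n^{-1/2}$, so that coordinate polls are allowed. Then the first order is attained if $\beta=1$ or $\beta(n-1)\ge2$. The second is attained if $\beta n\ge4$.*

**Proof.** The lower bounds follow from Theorem 3.3 and Lemma 3.1.

For the upper bounds, the method never lowers its level, and raises it by one after an unsuccessful iteration. At level $\ell$ it works on the submesh $h\mathbb Z^n$, where $h=a^{-\lceil\beta\ell\rceil}$. These submeshes are nested. The SEARCH moves to a point none of whose $2n$ submesh neighbors is better, after which the poll with steps $\pm he_i$ is unsuccessful. Only the box $B=h\mathbb Z^n\cap[-1,1]^n$ can contain better points. We use two known ways of finding such a point.

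The first is deterministic [16]. Keep a box, initially $B$, that contains the best point $x$ found so far, and such that no outside neighbor of the box is better than $x$. Evaluate the middle slice across a longest side, and update $x$. If $x$ lies in the slice, evaluate its two neighbors off the slice. Stop if neither is better, and otherwise move to the better one. Then keep the part of the box on the side of the slice that contains $x$. The longest side is at least halved every $n$ rounds, so this takes $O(h^{-(n-1)})$ evaluations.

The second is randomized [2]. Evaluate $\lceil|B|^{1/2}\rceil$ independent uniform points of $B$. From the best point known, move to better neighbors for as long as possible. By symmetry, the expected number of points of $B$ better than the whole sample is at most $|B|^{1/2}$. So this takes $O(h^{-n/2})$ evaluations in expectation.

Let $L$ be the first level at which $\delta=a^{-L}\le2\epsilon/(3\sqrt n)$. Summing the geometric series over the levels up to $L$ gives $O(\epsilon^{-\beta(n-1)})$ and $O(\epsilon^{-\beta n/2})$ evaluations, respectively. If $\beta=1$, the unsuccessful poll at level $L$ gives $\|\nabla f\|\le\sqrt n\,\delta/2\le\epsilon$, and we are done.

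If $\beta<1$, change the SEARCH on reaching level $L$. It now evaluates the points $x_k\pm\delta e_i$ and takes the best. At most $1/(2\delta^2)$ such iterations can decrease $f$ by $\delta^2$ or more. At the first one that does not, each partial derivative at $x_k$ is at most $3\delta/2$ in absolute value, so $\|\nabla f(x_k)\|\le\epsilon$. This adds $O(\epsilon^{-2})$ evaluations, which the hypotheses absorb. ∎

Theorem 3.3 also shows exponential growth with the dimension. Take $G=I$, fix $a,\beta,m$, and let $C$ and $1/\kappa$ be polynomial in $n$, as they are for coordinate search and OrthoMADS. Then $N=2$ is admissible for some $\epsilon$ with $1/\epsilon$ polynomial in $n$. At that accuracy, $\mathrm{Ran}(\epsilon)\ge2^{n/2}/\mathrm{poly}(n)$.

For coordinate polls, exponential growth occurs even on nearly spherical functions.

**Proposition 3.5** *Let $G=I$ and $m=1$, and suppose every poll at level 0 contains $\pm e_1,\dots,\pm e_n$. For every $\eta\in(0,1)$, consider the $C^\infty$ functions with $\|\nabla^2f-I\|\le\eta$. In the worst case, a deterministic method needs at least $2^{n-2}/n$ evaluations to obtain an iterate closer to the minimizer than $x_0$. A randomized method needs $\Omega(2^{n/2})$ in expectation.*

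**Proof.** Let $\bar x=(1/2,\dots,1/2)$, and let $\psi$ be a smooth function supported in the ball of radius $1/3$, with $\psi(0)=1$. For $v$ defined on $\{0,1\}^n$, put

$$f(x)=\tfrac12\|x-\bar x\|^2-\lambda\sum_{z\in\{0,1\}^n}2^{-v(z)}\psi(x-z).$$

For small $\lambda>0$, independent of $v$, the Hessian bound holds and $\bar x$ is the minimizer. Integer points outside $\{0,1\}^n$ are worse than $x_0$. So until a poll at level 0 is unsuccessful, all iterates are vertices of the cube, and these are equally far from $\bar x$. Such a poll exhibits a local minimizer of $v$. Each evaluation requires at most one query, and Lemma 3.1 applies as before. ∎

### 3.1 Complexity Results on a Random Mesh

The functions above are fitted to the mesh. We now show that this is essential. For $j=1,\dots,n$, define the positive basis

$$D_j=\{\pm e_j\}\cup\{\pm(e_i+2e_j):i\ne j\}.$$

The union $\mathcal D$ of these sets has $2n^2$ elements, each of norm at most $\sqrt5$. We will use the following property: *every proper subspace is disjoint from some $D_j$.* Indeed, let $w\ne0$ be orthogonal to the subspace, and let $j$ maximize $|w_j|$. Then $w_j\ne0$ and $w_i+2w_j\ne0$ for all $i$.

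**GPS on a Random Mesh**

- INITIALIZATION: Fix $0<\sigma\le1/(8\sqrt n)$. Draw an $n\times n$ matrix $W$ of independent standard normal entries, repeating until $\sigma\|W\|\le1/2$. Set $G=I+\sigma W$, $x_0=0$ and $\delta_0=1$.
- SEARCH STEP: Evaluate $f$ at finitely many points of $\delta_kG\mathbb Z^n$, possibly none.
- POLL STEP: If the SEARCH found no better point, draw $j$ uniformly from $\{1,\dots,n\}$, independently of the past. Evaluate $f$ on $x_k+\delta_kGD_j$ in any order, with the option of stopping at a better point.
- PARAMETER UPDATE: If a better point was found, move to any such point and keep $\delta_{k+1}=\delta_k$. Otherwise set $x_{k+1}=x_k$ and $\delta_{k+1}=\delta_k/2$. ∎

Every realization is a GPS run in the sense of [4]. Since $\mathbb E\|W\|\le2\sqrt n$ (see [10]), each draw of $W$ is accepted with probability at least $1/2$. The accepted matrix satisfies $\|G\|\le3/2$ and $\|G^{-1}\|\le2$.

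We need a notion of approximate stationarity that makes sense without continuity. For Lipschitz functions, the following is a form of Goldstein's condition [13].

**Definition 3.6** *Let $r,\epsilon>0$. A point $x$ is* $(r,\epsilon)$-stationary *if there is no unit vector $u$ such that $f(y+tu)\le f(y)-\epsilon t$ whenever $t>0$ and both $y$ and $y+tu$ lie in the open ball of radius $r$ about $x$.*

Let $A$ be the set of points that are not $(r,\epsilon)$-stationary. If $f$ is lower semicontinuous, then $A$ is closed, as one sees by taking a convergent subsequence of the vectors $u$. The next lemma says that on $A$, the values of $f$ cannot concentrate in a short interval.

**Lemma 3.7** *Let $f$ be lower semicontinuous, let $Y$ be normal with covariance $\rho^2I$ and any mean, and let $J$ be an interval of length $\theta$. Then*

$$\Pr[\,Y\in A,\ f(Y)\in J\,]\le\frac\theta\epsilon\left(\frac{2n^{3/2}}r+\frac{3n}\rho\right).$$

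**Proof.** Let $p$ be the density of $Y$. Up to a null set, tile $\mathbb R^n$ by a grid of open cubes of side $b=r/\sqrt n$. A cube $Q$ that contains a point of $A$ lies in the open ball of radius $r$ about that point. Let $u$ be the corresponding direction in Definition 3.6.

On each line parallel to $u$, the points of $Q$ where $f\in J$ lie in a segment of length at most $\theta/\epsilon$. Along the chord that the line cuts from $Q$, the density is at most its value at the entry point plus the integral of $\|\nabla p\|$ over the chord. We integrate over the lines. Since orthogonal projection does not increase area,

$$\Pr[\,Y\in Q,\ f(Y)\in J\,]\le\frac\theta\epsilon\left(\int_{\partial Q}p+\int_Q\|\nabla p\|\right).$$

Now sum over the cubes that meet $A$. The volume integrals total at most $\int\|\nabla p\|\le\sqrt n/\rho$. The faces lie in $n$ families of parallel hyperplanes, and each face is counted at most twice. The integral of $p$ over one family is the sum of a univariate normal density over a grid of spacing $b$. This is at most $1/b$ plus the total variation of that density, and so at most $1/b+1/\rho$. Adding these bounds proves the lemma. ∎

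We can now prove the main result of this subsection. It bounds the wait for either an approximately stationary iterate or an unsuccessful poll on a fine mesh.

**Theorem 3.8** *Let $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be lower semicontinuous, with $f(0)$ finite and $\{x:f(x)\le f(0)\}$ contained in the closed unit ball. Put $F=f(0)-\min f$, and let $0<r\le1$ and $\epsilon>0$. Run GPS on a random mesh, with any SEARCH strategy, until either*

*(a) the iterate is $(r,\epsilon)$-stationary, or*

*(b) an iteration with $\delta_k\le r/(8\sqrt n)$ is unsuccessful.*

*Then the expected number of POLL steps is at most*

$$\frac{784\,n^{3/2}}r+\frac{43120\,n^4F}{\sigma\,\epsilon\,r^2}.$$

**Proof.** Put

$$\delta_*=\frac r{16\sqrt n},\qquad\theta=\frac{\sigma\epsilon r^2}{43120\,n^3}.$$

Every iteration performed has $\delta_k\ge\delta_*$, and $x_k=\delta_kGz$ for an integer vector $z$ with $\|z\|\le2/\delta_k$. Accordingly, call $(z,\delta)$ a *state* if $\delta\in\{1,1/2,1/4,\dots\}$, $\delta\ge\delta_*$, $z\in\mathbb Z^n$ and $\|z\|\le2/\delta$. There are at most $1/\delta_*$ values of $\delta$, and at most $(5/\delta)^n$ states for each. No state is visited twice, because every iteration decreases either $f$ or $\delta$.

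Given a state, write $x=\delta Gz$. Call $d\in\mathcal D$ *weak* at this state if the point $y=x+\delta Gd$ satisfies

$$y\in A\qquad\text{and}\qquad f(x)-\theta<f(y)<f(x).$$

Call the state *exceptional* if $z=0$ or if its weak directions span $\mathbb R^n$. These notions depend on $G$ but not on the run. We first show that exceptional states are few.

Fix a state with $z\ne0$, and for the moment let $W$ be Gaussian without conditioning. Suppose that the weak directions contain a basis $d_1,\dots,d_n$. Write $z=\sum c_id_i$, numbered so that $|c_n|$ is largest. Then $|c_n|\ge\|z\|/(\sqrt5\,n)$. The determinant of the basis is a nonzero integer, and so

$$|\det(z,d_1,\dots,d_{n-1})|\ge\frac{\|z\|}{\sqrt5\,n}. \tag{2}$$

Now fix any $d_1,\dots,d_{n-1}\in\mathcal D$ satisfying (2). Apply Gram–Schmidt to $z,d_1,\dots,d_{n-1}$, obtaining orthonormal vectors $u_0,\dots,u_{n-1}$, and let $l_i=u_i^Td_i$. Then $0<l_i\le\sqrt5$, and (2) says that $l_1\cdots l_{n-1}\ge1/(\sqrt5\,n)$.

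The vectors $Wu_0,\dots,Wu_{n-1}$ are independent and standard normal. The first $i$ of them determine $x$ and decide whether $d_1,\dots,d_{i-1}$ are weak. Conditionally on them, $x+\delta Gd_i$ is normal with covariance $(\sigma\delta l_i)^2I$. By Lemma 3.7, the conditional probability that $d_i$ is weak is at most

$$\frac\theta\epsilon\left(\frac{2n^{3/2}}r+\frac{3n}{\sigma\delta_*l_i}\right)\le\frac{49\,n^{3/2}\theta}{\sigma\epsilon r\,l_i},$$

where we used $2\sigma l_i\le1$. (If $f(x)=\infty$, no direction is weak.)

There are at most $\binom{2n^2}{n-1}\le(11n)^{n-1}$ sets of $n-1$ directions. Multiplying the conditional bounds and summing over these sets, we find that the state is exceptional with probability at most

$$\sqrt5\,n\left(\frac{539\,n^{5/2}\theta}{\sigma\epsilon r}\right)^{n-1}=\sqrt5\,n\left(\frac{\delta_*}5\right)^{n-1}.$$

The expected number of exceptional states with $z\ne0$ is therefore at most

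$$\sqrt5\,n\sum_\delta\left(\frac5\delta\right)^n\left(\frac{\delta_*}5\right)^{n-1}\le\sqrt5\,n\sum_\delta\frac5\delta\le\frac{23n}{\delta_*}.$$

Conditioning on the acceptance of $W$ at most doubles this. Including the states with $z=0$, the expected number of polls made at exceptional states is at most $47n/\delta_*$.

At any other state, the weak directions lie in a proper subspace, which is disjoint from some $D_j$. So, given $G$ and the past, a poll there contains no weak direction with probability at least $1/n$. A poll with no weak direction has one of three outcomes:

- It is unsuccessful. This happens at most $1/\delta_*$ times.
- It decreases $f$ by at least $\theta$. This happens at most $F/\theta$ times.
- It moves to a point outside $A$. This ends the run.

Hence the expected number of polls at the other states is at most $n(1/\delta_*+F/\theta+1)$. The total is at most $49n/\delta_*+nF/\theta$, which is the stated bound. ∎

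With more smoothness, the two outcomes merge into one conclusion. Part (i) below is a finite-time counterpart of Lemma 3.4 in the report version of [4], and part (ii) of its Theorem 3.5. We write $f^\circ$ for Clarke's generalized directional derivative [9].

**Corollary 3.9** *(i) If $f$ in Theorem 3.8 is locally Lipschitz, then at the final iterate $x$ there is an index $j$ such that*

$$\sup_{\|y-x\|<r}f^\circ(y;s)\ge-\epsilon\|s\|\qquad\text{for every }s\text{ in the positive basis }GD_j .$$

*(ii) If $f\in\mathcal F$ and $0<\epsilon\le1$, then GPS on a random mesh reaches an iterate with $\|\nabla f\|\le\epsilon$ after $O(n^4\sigma^{-1}\epsilon^{-3})$ polls in expectation. With no SEARCH and $\sigma=1/(8\sqrt n)$, its expected cost is $O(n^{11/2}\epsilon^{-3})$. The implied constants are absolute.*

**Proof.** (i) In case (a) take any $j$, and in case (b) take the index of the last poll. Suppose the inequality fails for some $s$. By the mean value theorem of [9], the vector $u=s/\|s\|$ has the descent property in Definition 3.6. This contradicts (a). It also contradicts (b), since there $\delta_k\|s\|<r$ and the step $\delta_ks$ would have succeeded.

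(ii) Apply Theorem 3.8 with both tolerances equal to $\epsilon/2$, and recall that $F\le1/2$. If $\|\nabla f(x)\|>\epsilon$, then $u=-\nabla f(x)/\|\nabla f(x)\|$ has slope below $-\epsilon/2$ throughout the ball of radius $\epsilon/2$ about $x$. So case (a) gives $\|\nabla f(x)\|\le\epsilon$.

In case (b), put $g=G^T\nabla f(x)$. For each $d\in D_j$, neither of the steps $\pm\delta_kGd$ decreases $f$. Hence

$$|g^Td|\le\tfrac12\delta_k\|Gd\|^2\le\tfrac98\delta_k\|d\|^2 .$$

Thus $|g_j|\le9\delta_k/8$ and $|g_i+2g_j|\le45\delta_k/8$ for $i\ne j$, so every entry of $g$ is at most $8\delta_k$ in absolute value. It follows that $\|\nabla f(x)\|\le2\|g\|\le16\sqrt n\,\delta_k\le\epsilon$. Finally, each poll costs at most $2n$ evaluations. ∎

**Remark 3.10** *Each $D_j$ is $1/(5\sqrt n)$-spanning. So with $\sigma=0$ the same algorithm falls under Theorem 3.3. It then needs exponentially many evaluations in the worst case at an accuracy $1/\mathrm{poly}(n)$, whatever its SEARCH step. A perturbation with $\sigma=1/\mathrm{poly}(n)$ makes the expected cost polynomial, with no SEARCH at all.*

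## 4 Concluding Remarks

The division into SEARCH and POLL suggests that the POLL provides convergence and the SEARCH provides speed. In the worst case, on a fixed mesh, the SEARCH can provide only as much speed as an algorithm for discrete local search. A surrogate may locate an approximately stationary point at once, and the method may still be unable to go there. Randomizing the mesh basis and the poll sets removes this obstacle. Without a SEARCH, the resulting method uses only comparisons, and it needs to know neither $\epsilon$ nor a Lipschitz constant.

Three questions are left open. We do not know whether the exponent 3 in Corollary 3.9 can be lowered to the exponent 2 of sufficient decrease methods. Theorem 3.8 does not allow the mesh to be coarsened. Finally, although that theorem admits the barrier function of any closed feasible set, a random basis does not conform to linear constraints in the sense of [4]. Outcome (b) therefore does not give an approximate KKT point, and a polynomial bound for reaching one will need another idea.
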